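# Tight Bounds for Oblivious Power-Cost Routing on Hypercubes and BCube

Claude

*Autonomous unpublished manuscript*

**Abstract**

In minimum power-cost routing, every traffic request follows a single path, and the objective is to minimize $\sum_e (l_e)^\alpha$, where $l_e$ is the load of edge $e$ and $\alpha>1$ is a constant. Shi, Zhang, Wu and Liu gave a randomized oblivious algorithm with competitive ratio $O(\log^{3\alpha}|V|\cdot\log^{\alpha-1}D)$ on hypercubes, where $D$ is the largest demand. They asked what their algorithm achieves on data center networks such as BCube.

We prove that the best possible ratio on the hypercube is $\Theta\big((\log|V|/\log\log|V|)^\alpha\big)$. More generally, it is $\Theta\big((d/\log d)^\alpha\big)$ on BCube with $d\ge 2$ levels of switches, whatever the number of ports per switch and the sizes of the demands. The lower bound holds even for algorithms that split flow. Every algorithm in the path-additive framework of Shi et al. has ratio $\Omega(d^\alpha)$ on these networks, when requests may join any two nodes, and their own algorithm has ratio $\Theta(d^\alpha)$.

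We also obtain the ratio $O\big((\log|V|/\log\log|V|)^\alpha\big)$ on all bounded-degree expanders, which is tight for regular expanders of logarithmic girth. In contrast, we construct bounded-degree expanders with a constant competitive ratio.

*Keywords:* Oblivious Routing, Integral Routing, Competitive Ratio, Hypercube, BCube, Expander

## 1. Introduction

An instance of the minimum power-cost routing (MPR) problem consists of a connected undirected network $G(V,E)$ and a collection of traffic requests. The $j$-th request has distinct endpoints $u_j,v_j\in V$ and a demand $a_j\ge1$, and must be assigned to one path. The cost is $\|l\|_\alpha^\alpha=\sum_e(l_e)^\alpha$, where $l$ is the vector of edge loads and $\alpha>1$ is a constant. This objective models the energy used by network devices whose speed scales with their traffic.

An *oblivious* algorithm $\Psi$ fixes in advance a distribution over simple paths for each pair of nodes. Each request draws its path independently from the distribution of its endpoints. The *routing matrix* of $\Psi$ has a column $M(u,v)\in[0,1]^E$ for each pair, listing the probability that each edge is used. The *competitive ratio* $\mathrm{CR}(\Psi)$ is the supremum, over all request collections, of the expected cost of $\Psi$ divided by the optimal integral cost. The *stretch* of $\Psi$ is $\max_{u\ne v}\|M(u,v)\|_1/\mathrm{dist}(u,v)$.

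Shi, Zhang, Wu and Liu [15] showed that on general networks the best ratio is $|E|^{(\alpha-1)/(\alpha+1)}$, up to factors polylogarithmic in $|V|$ and in $D=\max_j a_j$. For well-connected networks they obtained much smaller ratios: $O(\log^{3\alpha}|V|\log^{\alpha-1}D)$ on hypercubes and $O(\log^{\alpha}|V|\log^{\alpha-1}D)$ on expanders. They gave no lower bound for either class, and they left the data center topologies BCube and DCell as an open problem. We determine how far both bounds can be improved, and we settle the case of BCube.

For $b,d\ge2$, the BCube network $B(b,d)$ [8] has a *server* for each word in $\Omega=[b]^d$. For each direction $i\in[d]$, every set of $b$ servers that agree outside coordinate $i$ is joined to its own *switch*. We write $(x,i)$ for the edge from server $x$ to its switch in direction $i$, so $E=\Omega\times[d]$. A *hop* changes one coordinate of a server and uses two edges. The Hamming distance between servers is denoted by $|u-v|$.

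The network $B(2,d)$ is the hypercube $Q_d$ with every edge subdivided. Routings between its servers correspond exactly to routings in $Q_d$, with all costs and lengths doubled.

### 1.1. Our Results

Logarithms are to base 2. Unless stated otherwise, hidden constants depend only on $\alpha$. Our main result is the following lower bound.

**Theorem 1.** *For all $b,d\ge2$, every oblivious algorithm on $B(b,d)$ or $Q_d$ has competitive ratio $\Omega\big((d/\log d)^\alpha\big)$. This holds even if all requests are unit requests between servers and the algorithm may split flow.*

The proof shows that an algorithm must either send nearby pairs along paths of $\Omega(d)$ hops on average, or concentrate traffic in a small hidden set of servers. An algorithm that we call Noisy-Subcube Routing matches the bound.

**Theorem 2.** *For all $b,d\ge 2$, Noisy-Subcube Routing has competitive ratio $O\big((d/\log d)^\alpha\big)$ on $B(b,d)$ and $Q_d$. The bound does not depend on $b$ or $D$.*

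The same proofs show that, for each fixed $1<p<\infty$, the optimal ratio of splittable oblivious routing on the hypercube for the objective $\|l\|_p$ is $\Theta(\log|V|/\log\log|V|)$. They also give the price of insisting on short paths.

**Theorem 3.** *There are constants $c,c'>0$, depending only on $\alpha$, with the following property. If $20\le S\le d/\log d$, then the best competitive ratio among algorithms of stretch at most $S$ on $B(b,d)$ or $Q_d$ lies between $2^{cd/S-4}$ and $2^{c'd/S}$.*

The framework of [15] applies to *path-additive* routing matrices. These satisfy $M(u,v)\le\sum_{e\in P}M(e)$ entrywise for every simple $u$–$v$ path $P$, where $M(e)$ is the column of the endpoints of $e$. The framework covers the electrical algorithm $\Psi_I^{\mathcal E}$ and the combined algorithm $\Psi_I^*$ of [15]. We show that it cannot reach the optimum.

**Theorem 4.** *On $B(b,d)$ and $Q_d$, with requests allowed between any two nodes, every algorithm with a path-additive routing matrix has competitive ratio $\Omega(d^\alpha)$. The algorithms $\Psi_I^{\mathcal E}$ and $\Psi_I^*$ have ratio $\Theta(d^\alpha)$.*

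As in [15], an *expander* is a network whose maximum degree is bounded above, and whose edge expansion is bounded below, by positive constants. In the next theorem the hidden constants may also depend on these bounds, and in (b) on the constant in the girth assumption.

**Theorem 5.**

*(a) Every expander has an oblivious algorithm with ratio $O\big((\log|V|/\log\log|V|)^\alpha\big)$.*

*(b) On regular expanders of degree at least 3 and girth $\Omega(\log|V|)$, every oblivious algorithm has ratio $\Omega\big((\log|V|/\log\log|V|)^\alpha\big)$.*

*(c) Let $\mathcal S$ be a symmetric generating set of a finite group, not containing the identity, whose Cayley graph is an expander. The network that joins each element $x$ to $sx$ and $xs$, for all $s\in\mathcal S$, is an expander and has an oblivious algorithm with ratio $O(1)$.*

### 1.2. Related Works

Routing through a random intermediate node is due to Valiant and Brebner [18], and our algorithms are variants of that idea. Borodin and Hopcroft [2] showed that deterministic oblivious routes must concentrate. Valiant [17] showed that fast randomized oblivious permutation routing on shuffle graphs needs long routes. These lower bounds concern absolute performance on permutations. We know of no earlier superconstant lower bound for all randomized oblivious algorithms on the hypercube under a fixed power cost.

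For splittable flow and the objective $\|l\|_p$, Englert and Räcke [5] proved that every network has an $O(\log|V|)$-competitive oblivious routing. Bhaskara and Vijayaraghavan [1] made this constructive. Goranci, Henzinger, Räcke and Sricharan [7] recently obtained the same ratio with one electrical routing. Englert and Räcke also proved an $\Omega(\log|V|/\log\log|V|)$ lower bound in their model, using graphs of large girth (see also [6, Section 5]). Theorem 5(b) follows that idea. We do not claim it as new, and prove it only to show that part (a) is tight. Girth arguments do not apply to the hypercube, where two nodes at distance $k$ are joined by $k!$ shortest paths.

Electrical routing was analyzed by Lawler and Narayanan [10] and by Kelner and Maymounkov [9]. Florescu, Kyng, Probst Gutenberg and Sachdeva [6] proved that it is $O(\Phi^{-1}\log|E|)$-competitive in every $p$-norm on networks of conductance $\Phi$. On the hypercube a direct calculation gives $O(\log|V|)$. We regard that calculation as known; see [3] for the corresponding projections on Hamming graphs. For MPR these results lead at best to ratios of order $\log^\alpha|V|$. Theorems 2 and 5 go below this order.

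Two of our ingredients come from other areas. The maximal inequality in Lemma 13 is an instance of the martingale method of Rota and Stein [16]. The networks of Theorem 5(c) underlie the left-right Cayley complexes that Dinur, Evra, Livne, Lubotzky and Mozes [4] used to construct locally testable codes.

### 1.3. Organization

Section 2 collects our tools. Section 3 proves the lower bounds of Theorems 1 and 3. Section 4 describes Noisy-Subcube Routing, and Section 5 analyzes it. Section 6 proves Theorems 4 and 5, and Section 7 concludes.

## 2. Probabilistic Tools

Put $q=\alpha/(\alpha-1)$ and $\delta=\min\{1/\alpha,1/q\}\in(0,1/2]$. All norms use counting measure. For edge lengths $y\in\mathbb R_{\ge0}^E$, let $y(P)$ be the length of a walk $P$, and let $\mathrm{dist}_y$ be the shortest-path distance. Whenever we route along a walk, we erase its loops. This increases no load and no length.

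We use three classical results.

**Lemma 6** (Rosenthal [14])**.** *For independent nonnegative random variables $X_j$,*
$$\mathbb E\Big(\sum_jX_j\Big)^\alpha=O\Big(\Big(\sum_j\mathbb EX_j\Big)^\alpha+\sum_j\mathbb EX_j^\alpha\Big).$$

**Lemma 7** (Doob; see [16])**.** *Let $g_0,g_1,\dots,g_k$ be the conditional expectations of a function $g$ on a finite set, under the uniform measure, with respect to a monotone sequence of $\sigma$-algebras. Then $\|\max_j|g_j|\|_q\le\frac q{q-1}\|g\|_q=\alpha\|g\|_q$.*

**Lemma 8** (Riesz–Thorin; see [16])**.** *For a nonzero matrix acting on complex vectors, the logarithm of its induced $p$-norm is a convex function of $1/p\in[0,1]$.*

All our lower bounds use the next lemma.

**Lemma 9.** *Let $\mu$ be a distribution on pairs of distinct nodes, and let $\bar l=\mathbb E_{(u,v)\sim\mu}M(u,v)$. Consider a random walk, taking finitely many values with rational probabilities, whose pair of endpoints has law $\mu$. Let $f(e)$ be the probability that it uses $e$. Then $\mathrm{CR}(\Psi)\ge\|\bar l\|_\alpha^\alpha/\|f\|_\alpha^\alpha$.*

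*Proof.* Let $N$ be a common denominator of the probabilities, and issue $N\mu(u,v)$ unit requests for each pair $(u,v)$. The walk yields an integral solution with loads at most $Nf$. The expected load vector of $\Psi$ is $N\bar l$, so by Jensen's inequality its expected cost is at least $N^\alpha\|\bar l\|_\alpha^\alpha$. □

We call this walk the *reference route*. The proof uses only the expected loads of $\Psi$. It therefore also applies to an algorithm that splits each request according to its path distribution.

For upper bounds we use a dual condition.

**Definition 1.** *An algorithm is $R$-dominated if, for every $y\in\mathbb R^E_{\ge0}$, there is $y'\in\mathbb R^E_{\ge0}$ such that $\|y'\|_q\le R\|y\|_q$ and $\langle y,M(u,v)\rangle\le\mathrm{dist}_{y'}(u,v)$ for all $u\neq v$.*

**Lemma 10.** *An $R$-dominated algorithm of stretch at most $S$ has competitive ratio $O(R^\alpha+S)$.*

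*Proof.* Let $l$ be the load vector of the algorithm, and let $l^*$ be that of any solution, integral or fractional. For every $y\ge0$, Hölder's inequality gives
$$\langle y,\mathbb El\rangle\le\sum_ja_j\,\mathrm{dist}_{y'}(u_j,v_j)\le\langle y',l^*\rangle\le R\|y\|_q\|l^*\|_\alpha .$$
Hence $\|\mathbb El\|_\alpha\le R\|l^*\|_\alpha$. Applying Lemma 6 to each edge,
$$\mathbb E\|l\|_\alpha^\alpha=O\Big(\|\mathbb El\|_\alpha^\alpha+\sum_ja_j^\alpha\|M(u_j,v_j)\|_1\Big).$$
The last sum is at most $S\sum_ja_j^\alpha\,\mathrm{dist}(u_j,v_j)$. When $l^*$ comes from an integral solution, this is at most $S\|l^*\|_\alpha^\alpha$, because $x\mapsto x^\alpha$ is superadditive. □

Moment inequalities of this kind are standard for power costs; compare [12]. Lemma 6 is what removes the factor $\log^{\alpha-1}D$ from the bounds of [15].

## 3. Lower Bounds on Competitive Ratio

Fix an oblivious algorithm $\Psi$ on $B(b,d)$. All requests in this section join servers, so the results also apply to $Q_d$. For a positive integer $r\le d/2$, let $L_r$ be the expected number of hops that $\Psi$ uses for a uniformly random pair of servers at Hamming distance $2r$.

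Long paths are expensive under uniform traffic.

**Lemma 11.** $\mathrm{CR}(\Psi)\ge(L_r/2r)^\alpha$.

*Proof.* Let $\mu$ be uniform on the pairs at Hamming distance $2r$. The reference route corrects the differing coordinates in random order. By symmetry, $f(e)=4r/|E|$ for every edge. On the other hand $\|\bar l\|_1=2L_r$, so convexity gives $\|\bar l\|_\alpha^\alpha\ge|E|(2L_r/|E|)^\alpha$. Now apply Lemma 9. □

The main step is to show that short paths are expensive too. We build a bottleneck on a random set of $O(r)$ coordinates, which includes those where the endpoints differ. A path with far fewer than $d$ hops rarely finds the remaining coordinates of this set, and so cannot use them to avoid the bottleneck.

**Lemma 12.** *There is a constant $C=C(\alpha)\geq 1$ such that, if $4\le r\le d/2$ and $L_r\le d/(4C)$, then $\mathrm{CR}(\Psi)\ge2^r$.*

*Proof.* Choose an integer $\Lambda\ge2$ with $\Lambda^{(\alpha-1)/4}\ge2\cdot64^\alpha$, and put $C=4\Lambda+2$. Since $L_r\ge2r$, the hypothesis implies $Cr\le d$. Let $h=\lceil b/2\rceil$.

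*Markings and levels.* A *marking* $\omega$ consists of a set $I\subseteq[d]$ of size $Cr$ and, for each $i\in I$, a set $Z_i\subseteq[b]$ of size $h$. For a server $x$, put
$$\varphi(x)=\{i\in I: x_i\notin Z_i\},$$
and call $|\varphi(x)|$ the *level* of $x$. The number of servers at level $s$ is $n_s=b^{d-Cr}\binom{Cr}s(b-h)^sh^{Cr-s}$. Therefore
$$\frac{n_{s+1}}{n_s}=\frac{b-h}h\cdot\frac{Cr-s}{s+1}\ge\frac12\cdot\frac{(C-2)r}{2r}=\Lambda\qquad(0\le s<2r).\tag{1}$$

*The traffic.* Let $\mu_\omega$ be uniform on the ordered pairs $(u,v)$ such that

- $\varphi(u)$ and $\varphi(v)$ are disjoint sets of size $r$, and
- $u$ and $v$ agree outside $J=\varphi(u)\cup\varphi(v)$.

Such a pair differs exactly on $J$.

*The reference route.* Starting from $u$, correct the coordinates of $\varphi(v)$ in random order, and then those of $\varphi(u)$ in random order. The level rises from $r$ to $2r$ and returns to $r$. The automorphisms of the network that preserve $\omega$ preserve the law of this route, and they act transitively on each level. Hence, after any fixed number of hops, the current server is uniform on its level.

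Each level is visited at most twice, and a visit uses at most two edges at the server. Thus $\sum_if(x,i)\le4/n_s$ for a server $x$ at level $s\in[r,2r]$, and $f$ vanishes at the other levels. By (1),
$$\|f\|_\alpha^\alpha\le\sum_{s=r}^{2r}n_s(4/n_s)^\alpha\le4^\alpha(r+1)\,n_r^{1-\alpha}.\tag{2}$$

*The algorithm reaches a low level.* Choose $\omega$ uniformly, draw $(u,v)\sim\mu_\omega$, and let $P$ be the path chosen by $\Psi$. All possible triples $(\omega,u,v)$ are equally likely. By symmetry, $(u,v)$ is a uniform pair at Hamming distance $2r$. Given $(u,v)$, and hence $J$, the marking has the following law.

- The set $\varphi(u)$ is a uniform $r$-subset of $J$.
- Independently, $I\setminus J$ is a uniform $(C-2)r$-subset of $[d]\setminus J$.
- Given these two sets, the $Z_i$ are independent and uniform subject to the following constraints. For $i\in\varphi(u)$, the set $Z_i$ contains $v_i$ but not $u_i$. For $i\in J\setminus\varphi(u)$, it contains $u_i$ but not $v_i$. For $i\in I\setminus J$, it contains $u_i$.

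Since $\Psi$ is oblivious, conditioning also on $P$ does not change this law.

Fix $u$, $v$ and $P$. Each hop changes one coordinate, so $P$ has a first server $w$ that differs from $u$ in exactly $r$ coordinates of $J$. With probability $\binom{2r}r^{-1}\ge4^{-r}$, these $r$ coordinates form the set $\varphi(u)$. Condition on this event. For $i\in J\setminus\varphi(u)$ we have $w_i=u_i\in Z_i$. For $i\in\varphi(u)$ there are two cases:

1. $w_i=v_i$, and then $w_i\in Z_i$.
2. $w_i\notin\{u_i,v_i\}$. Then $b\ge3$, and $w_i\in Z_i$ with probability $(h-1)/(b-2)\ge1/2$.

It follows that
$$\Pr[\varphi(w)\cap J=\emptyset\mid u,v,P]\ge8^{-r}.\tag{3}$$

Let $X$ be the number of $i\in I\setminus J$ with $w_i\ne u_i$. Then $|\varphi(w)\setminus J|\le X$. A coordinate outside $J$ belongs to $I$ with probability $(Cr-2r)/(d-2r)\le Cr/d$, and $|w-u|$ is at most the number of hops of $P$. Averaging over $u,v,P$ gives $\mathbb EX\le L_r\,Cr/d\le r/4$. By Markov's inequality, $\Pr[X\le r/2]\ge1/2$.

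Given $u,v,P$, the variable $X$ depends only on $I\setminus J$, and the event in (3) depends only on $(Z_i)_{i\in J}$. They are therefore conditionally independent. Consequently, $w$ has level at most $r/2$ with probability at least $8^{-r}/2$.

*Comparing the costs.* By averaging, we can fix a marking $\omega$ for which $P$ meets the set $W$ of servers of level at most $r/2$ with probability at least $8^{-r}/2$. The path starts outside $W$. Its first hop into $W$ changes the level, and so uses an edge of $W\times I$. By (1), and since $C\le5\Lambda$ and $r\ge4$,
$$|W\times I|\le2n_{\lfloor r/2\rfloor}\,Cr\le2Cr\,\Lambda^{-r/2}n_r\le10r\,\Lambda^{-r/4}n_r .$$
Under $\mu_\omega$, the entries of $\bar l$ on these edges sum to at least $8^{-r}/2$. By convexity,
$$\|\bar l\|_\alpha^\alpha\ge(8^{-r}/2)^\alpha\,\big(10r\,\Lambda^{-r/4}n_r\big)^{1-\alpha}.$$
Combining this with (2) and Lemma 9, and using $80r\le8^r$, we obtain
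$$\mathrm{CR}(\Psi)\ge\frac{\Lambda^{(\alpha-1)r/4}}{8^{\alpha(r+1)}(r+1)(10r)^{\alpha-1}}\ge\frac{\Lambda^{(\alpha-1)r/4}}{(80r\cdot8^r)^\alpha}\ge\Big(\frac{\Lambda^{(\alpha-1)/4}}{64^\alpha}\Big)^r\ge2^r.\qquad\square$$

*Proof of Theorem 1.* Lemma 11 with $r=1$ gives a ratio of at least 1, so we may assume that $d$ is large in terms of $\alpha$. Then $r=\lceil\alpha\log d\rceil$ satisfies $4\le r\le d/2$. If $L_r>d/(4C)$, Lemma 11 gives
$$\mathrm{CR}(\Psi)\ge\big(d/(8Cr)\big)^\alpha=\Omega\big((d/\log d)^\alpha\big).$$
Otherwise, Lemma 12 gives $\mathrm{CR}(\Psi)\ge2^r\ge d^\alpha$. □

*Proof of the lower bound in Theorem 3.* Put $c=1/(8C)$ and $r=\lfloor cd/S\rfloor$. If $r<4$, the claimed bound is below 1. Otherwise $L_r\le2rS\le d/(4C)$, and Lemma 12 applies. □

## 4. Algorithm Description

Lemma 12 shows that a good algorithm must spend $\Omega(d)$ hops on pairs at some distance of order $\log d$. Noisy-Subcube Routing lets the length of its detour grow linearly with the distance, until the detour becomes fully random.

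The algorithm has a real parameter $\kappa\in[1,d]$. For distinct servers $u$ and $v$, let $J$ be the set of coordinates where they differ, and put
$$k=|J|,\qquad t=\min\{1,k/\kappa\}.$$
Draw a uniform server $z$ and independent uniform times $\tau_1,\dots,\tau_d\in[0,1]$. To *overwrite* coordinate $i$ means to set it to $z_i$, which takes at most one hop. The *half-route* from $u$ has two phases.

1. **Noise Phase.** Overwrite the coordinates $i$ with $\tau_i\le t$, in increasing order of $\tau_i$.
2. **Subcube Phase.** Overwrite the remaining coordinates of $J$, in increasing order of $i$.

The half-route from $v$ uses the same $z$ and $\tau$, and so ends at the same server. The request follows the first half-route and then the reverse of the second.

If an endpoint of a request is a switch, the request first steps from it to a uniformly random adjacent server. The two resulting servers are joined as above, or by the empty walk if they coincide.

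Between servers, the expected number of hops is at most $2(td+k)\le4kd/\kappa$. For arbitrary endpoints at distance $\ell\geq 1$, the expected number of edges is therefore at most $2+(4d/\kappa)(\ell+2)$. Hence
$$\text{the stretch is at most }20d/\kappa.\tag{4}$$

## 5. Analysis of the Path Selection

For a function $g$ on $\Omega$, let $A_ig$ be its average over coordinate $i$. The operators $A_i$ are commuting orthogonal projections, and they are contractions in every $p$-norm. For $s\in[0,1]$, define
$$N_{i,s}=\prod_{j\ne i}\big((1-s)\,\mathrm{Id}+sA_j\big),\qquad \nabla g(x,j)=g(x)-A_jg(x).$$
Thus $N_{i,s}g(u)$ is the expected value of $g$ after each coordinate $j\ne i$ of $u$ is independently resampled with probability $s$. The gradient $\nabla g$ is a function on the edges.

We need a maximal inequality and a smoothing estimate.

**Lemma 13.** *For $g\ge0$, $\ \|\sup_{s}N_{i,s}g\|_q\le\alpha\|g\|_q$.*

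*Proof.* We have $N_{i,s}g=\mathbb E_\tau\big[\prod_{j\ne i:\,\tau_j\le s}A_j\,g\big]$. For fixed $\tau$, the functions inside the expectation are conditional expectations of $g$ with respect to $\sigma$-algebras that decrease with $s$. Move the supremum and the norm inside the expectation, and apply Lemma 7. □

**Lemma 14.** *For $0<s\le1$, $\ \|\nabla N_{i,s}g\|_q\le2d^{1/q}(sd)^{-\delta}\|g\|_q$.*

*Proof.* The operator $\nabla N_{i,s}$ has induced 1-norm at most $2d$ and induced $\infty$-norm at most 2.

For the 2-norm, use the orthogonal decomposition $g=\sum_{U\subseteq[d]}g_U$, in which $A_jg_U=0$ for $j\in U$ and $A_jg_U=g_U$ for $j\notin U$. Then
$$\|\nabla N_{i,s}g\|_2^2=\sum_{U\ne\emptyset}|U|(1-s)^{2|U\setminus\{i\}|}\|g_U\|_2^2\le\frac{\|g\|_2^2}s,$$
because $|U|(1-s)^{|U|-1}\le\sum_{a\ge0}(1-s)^a=1/s$.

So for $p\in\{1,2,\infty\}$, the induced $p$-norm is at most $2d^{1/p}(sd)^{-\min\{1/p,\,1-1/p\}}$. The logarithm of this expression is affine in $1/p$ on $[0,1/2]$ and on $[1/2,1]$. Lemma 8 completes the proof. □

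We can now prove the key estimate. It charges the cost of the Noise Phase evenly to the first $k$ servers of an arbitrary $u$–$v$ path. Lemma 14 shows that moving the charge along the path costs little.

**Lemma 15.** *Noisy-Subcube Routing is $R$-dominated for some*
$$R=O\big(d/\kappa+d^{1-\delta}+\kappa2^\kappa d^{1-1/\alpha}\big).$$

*Proof.* Fix $y\ge0$, and put
$$y_i(x)=y(x,i),\qquad g_i=y_i+A_iy_i,\qquad g_i^*=\sup_sN_{i,s}g_i.$$
Overwriting coordinate $i$ at server $x$ with a fresh uniform symbol has expected $y$-length at most $g_i(x)$. Also $\|g_i\|_q\le2\|y_i\|_q$, so Hölder's inequality gives
$$\sum_i\|g_i\|_q\le2d^{1/\alpha}\|y\|_q.\tag{5}$$
First let $u$ and $v$ be distinct servers, and let $P$ be any simple path between them.

*The Noise Phase.* Given $\tau_i=s\le t$, each other coordinate is overwritten before $i$ independently with probability $s$. Hence the expected $y$-length of this phase from $u$ is at most
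$$F_t(u)=\sum_i\int_0^tN_{i,s}g_i(u)\,ds .$$
Define a function $F^*$ on servers and a function $\Gamma$ on edges by
$$F^*=\sum_ig_i^*,\qquad\Gamma=\sum_i\int_0^1|\nabla N_{i,s}g_i|\,ds .$$
Neither depends on $u$, $v$ or $t$. By Lemmas 13 and 14, inequality (5), and $\int_0^1s^{-\delta}ds\le2$,
$$\|F^*\|_q\le2\alpha d^{1/\alpha}\|y\|_q,\qquad\|\Gamma\|_q\le8d^{1-\delta}\|y\|_q.\tag{6}$$

If a hop in direction $j$ joins $x$ to $x'$, then $A_jF_t(x)=A_jF_t(x')$. Therefore
$$|F_t(x)-F_t(x')|\le\Gamma(x,j)+\Gamma(x',j).$$
The path $P$ has at least $k$ hops. Let $x_0=u,x_1,\dots,x_{k-1}$ be its first $k$ servers. Since $F_t\le tF^*\le(k/\kappa)F^*$, each $a<k$ satisfies
$$F_t(u)\le F_t(x_a)+\Gamma(P)\le\frac k\kappa F^*(x_a)+\Gamma(P).$$
Averaging over $a$ gives
$$F_t(u)\le\frac1\kappa\sum_{a<k}F^*(x_a)+\Gamma(P).\tag{7}$$

*The Subcube Phase.* This phase is empty unless $k<\kappa$, so assume $t=k/\kappa<1$. Fix $i\in J$ and condition on $\tau_i>t$. The coordinates overwritten before $i$ form the set
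$$\{j\ne i:\tau_j\le t\}\cup\{j\in J:j<i\}.$$
This set has the law of $\{j\ne i:\tau_j\le t\}$ conditioned on containing $\{j\in J:j<i\}$. That event has probability at least $t^k$. Since $g_i\ge0$, overwriting $i$ has expected $y$-length at most $t^{-k}N_{i,t}g_i(u)$.

Moreover $t^{-k}=(\kappa/k)^k\le2^\kappa$. Summing over the $k<\kappa$ coordinates of $J$, the expected $y$-length of the phase is at most $H(u)$, where $H=\kappa2^\kappa\max_ig_i^*$. By Lemma 13,
$$\|H\|_q\le\kappa2^\kappa\Big(\sum_i\|g_i^*\|_q^q\Big)^{1/q}\le2\alpha\kappa2^\kappa\|y\|_q.\tag{8}$$

*The dominating lengths.* Put
$$y'(x,j)=2\Big(\frac{F^*(x)}\kappa+\Gamma(x,j)+H(x)\Big).$$
The path $P$ leaves $x_0,\dots,x_{k-1}$ by distinct edges. By (7) and the bound on the Subcube Phase, the half-route from $u$ has expected $y$-length at most $y'(P)/2$. The same holds from $v$. Hence $\langle y,M(u,v)\rangle\le\mathrm{dist}_{y'}(u,v)$.

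Copying a function on servers to the $d$ edges at each server multiplies its $q$-norm by $d^{1/q}=d^{1-1/\alpha}$. So (6) and (8) give the required bound on $\|y'\|_q$.

*Switch endpoints.* Put $y''(x,i)=y'(x,i)+A_i(y_i+y_i')(x)$, where $y'_i(x)=y'(x,i)$. Then $\|y''\|_q\le2\|y'\|_q+\|y\|_q$.

Let $P$ be a simple path between arbitrary endpoints. Extending $P$ by the random edges chosen at its switch endpoints gives a walk between the two chosen servers. So the expected $y$-length of the route is at most $y'(P)$ plus the expected $(y+y')$-length of these random edges. At each switch endpoint, this expectation equals $y''-y'$ on the edge of $P$ at that switch. No edge contains two switches, so the total is at most $y''(P)$. Thus $y''$ satisfies Definition 1. □

*Proof of Theorem 2.* Take $\kappa=\max\{1,(\log d)/(2\alpha)\}$. Then $2^\kappa\le2d^{1/(2\alpha)}$, and Lemma 15 gives $R=O(d/\log d)$. By (4), the stretch is also $O(d/\log d)$. Apply Lemma 10. □

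*Proof of the upper bound in Theorem 3.* Take $\kappa=20d/S\in[1,d]$. By (4), the stretch is at most $S$. Lemmas 10 and 15 give the ratio $O\big((d\kappa2^\kappa)^\alpha\big)$. This is $2^{O(d/S)}$, because $\log d\le d/S$. □

### 5.1. Function-oblivious

As in [15], suppose that the true exponent is an unknown $p\in(1,\alpha]$. Keep the value of $\kappa$ from the proof of Theorem 2, and apply Lemma 15 with $p$ in place of $\alpha$. The term $\kappa2^\kappa d^{1-1/p}$ can only decrease. Hence the same algorithm has ratio $O\big((d/\log d)^p\big)$, with a constant depending on $p$ and $\alpha$. By Theorem 1, it is optimal up to a constant factor for every fixed $p\in(1,\alpha]$.

## 6. Extension and Application

### 6.1. The Limit of the Path-additive Framework

In this subsection $G$ is $B(b,d)$ or $Q_d$. In the second case every node counts as a server.

**Lemma 16.** *Let $\rho=\lfloor d/8\rfloor$, and let $v$ be a uniform server. For every server $x$ and every $y\ge0$,*
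$$\sum_{u:\,|u-x|\le\rho}\mathbb E_v\,\mathrm{dist}_y(u,v)=O(\|y\|_1/d).$$

*Proof.* It suffices to send one random walk from each such $u$ to a uniform server so that every edge has expected load $O(1/d)$. We do this in $B(b,d)$. The case of $Q_d$ follows by taking $b=2$.

Put $\rho'=\lfloor d/4\rfloor$. Let $\nu_s=\binom ds(b-1)^s$ be the size of the sphere of radius $s$ around $x$. Then $\nu_{s+1}\ge2\nu_s$ for $s<\rho'$.

Each walk first moves outward to radius $\rho'$. At every hop it picks a uniform coordinate in which it agrees with $x$, and gives that coordinate a uniform different value. At most $2\nu_s$ walks pass from radius $s$ to radius $s+1$. By symmetry, their expected load is spread evenly over the $\nu_s(d-s)$ edges by which they can leave, and over the $\nu_s(d-s)(b-1)$ edges by which they can arrive. All these classes of edges are disjoint. So this part puts load at most $2/(d-\rho')=O(1/d)$ on any edge.

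Each walk then sets its coordinates to those of $v$, from left to right. If one such walk started from every server, the expected number of walks at each server would be 1 after every step, and each edge would have load at most 2. In fact the expected number starting from any server is at most $2\nu_\rho/\nu_{\rho'}\le2^{1+\rho-\rho'}=O(1/d)$. □

*Proof of Theorem 4.* *Lower bound.* Let $M$ be path-additive. For a server $x$, let $y_x(e)$ be the sum of the entries of $M(e)$ on the edges at $x$. By path-additivity, the route between distinct servers $u$ and $v$ visits $x$ with probability at most $\mathrm{dist}_{y_x}(u,v)$.

For fixed $u$ and uniform $v$, we have $|u-v|\ge d/2$ with probability at least $1/2$. In that case the route visits at least $\rho+1\ge d/8$ servers within Hamming distance $\rho$ of $u$. Summing over $u$ and applying Lemma 16,
$$\frac{b^dd}{16}\le\sum_x\ \sum_{u:\,|u-x|\le\rho}\mathbb E_v\,\mathrm{dist}_{y_x}(u,v)=O\Big(\frac1d\sum_x\|y_x\|_1\Big)=O\Big(\frac1d\sum_e\|M(e)\|_1\Big).$$
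Since $|E|\le b^dd$, the average of $\|M(e)\|_1$ over the edges is $\Omega(d)$.

Now issue one unit request between the endpoints of every edge. The optimal cost is at most $|E|$. The expected loads of the algorithm have average $\Omega(d)$, so its expected cost is $\Omega(d^\alpha|E|)$.

*Upper bound.* Let $T$ be the square matrix with columns $M(e)$. A path-additive algorithm has stretch at most $\|T\|_1$. It is also $\|T\|_\alpha$-dominated, as the choice $y'=T^{\mathrm{tr}}y$ shows. By Lemma 10, its ratio is
$$O\big(\max\{\|T\|_1,\|T\|_\alpha^\alpha\}\big).$$
The algorithm $\Psi_I^*$ minimizes this maximum, up to a constant factor, over two path-additive matrices, one of which is the electrical one [15, Lemma 44]. It therefore suffices to consider electrical routing.

For electrical routing, $M(e)$ lists the absolute currents when all resistances are 1 and a unit current is sent between the endpoints of $e$. The matrix $T$ is then symmetric [15, Section 7.3], so $\|T\|_\alpha\le\|T\|_1$ by Lemma 8. It remains to show that $\|M(e)\|_1\le2d+1$.

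In $B(b,d)$, send a unit current from a server $u$ to its switch $\sigma$ in direction $i$. Let $\phi$ be the potential on the servers. By conservation at the switches, the current on the edge $(x,j)$ is $\nabla\phi(x,j)$, plus $1/b$ if the edge meets $\sigma$. Conservation at the servers then reads
$$\sum_j(\mathrm{Id}-A_j)\phi=(\mathrm{Id}-A_i)\mathbf 1_u.$$
A solution is
$$\phi=\int_0^1N_{i,s}(\mathrm{Id}-A_i)\mathbf 1_u\,ds.$$
Indeed, in the decomposition used in Lemma 14, the left side multiplies component $U$ by $|U|$, and $\int_0^1N_{i,s}\,ds$ multiplies it by $1/|U|$ when $i\in U$.

For $j\ne i$ we get $\|(\mathrm{Id}-A_j)\phi\|_1\le\int_0^14(1-s)\,ds=2$. Also $\|(\mathrm{Id}-A_i)\phi\|_1=\|\phi\|_1\le2$. Hence the total absolute current is at most $2d+1$.

Finally, the current between adjacent nodes of $Q_d$ is the difference of two such currents in $B(2,d)$, where every hypercube edge is counted twice. So the same bound holds on $Q_d$. □

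### 6.2. Expanders

Let $G$ be an expander with $n$ nodes, maximum degree $\vartheta$ and Laplacian $\mathcal L$. We may assume that $n$ is large.

The lazy walk $Q=\mathrm{Id}-\mathcal L/(2\vartheta)$ is symmetric and stochastic. By Cheeger's inequality [13], its nontrivial eigenvalues lie in $[0,\lambda]$, where $\lambda=1-h(G)^2/(4\vartheta^2)$ and $h(G)$ is the edge expansion. Write $\bar g$ for the mean of a function $g$ on $V$. The map $g\mapsto Q^jg-\bar g$ has induced 2-norm at most $\lambda^j$, and induced 1-norm and $\infty$-norm at most 2. So Lemma 8 gives
$$\|Q^jg-\bar g\|_q\le2\eta^j\|g\|_q,\qquad\eta=\lambda^{2\delta}<1.\tag{9}$$

Given $y\ge0$, put $g(x)=\sum_{e\ni x}y(e)$. A step of a walk has $y$-length at most the value of $g$ at either of its ends. We use the following elementary facts.

- $\|g\|_q=O(\|y\|_q)$.
- The constant function $\bar g$ on $E$ has $q$-norm $O(\|y\|_q)$.
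- Summing a function on $V$ over balls of radius $k$ multiplies its $q$-norm by at most $(\vartheta+1)^k$.

Choose an integer $\ell=O(\log n)$ with $\lambda^\ell\le1/(2n)$. Then every entry of $Q^\ell$ is at least $1/(2n)$. The *Valiant route* between $u$ and $v$ picks a uniform node $w$ and joins each endpoint to $w$ by an $\ell$-step $Q$-walk conditioned to end at $w$. The law of each half is at most twice the law of the unconditioned walk.

*Proof of Theorem 5(a).* Put $\kappa=\lceil\frac12\log_{\vartheta+1}\log n\rceil$. Route pairs at distance at most $\kappa$ along a shortest path, and all other pairs along the Valiant route. The stretch is at most $\max\{1,2\ell/\kappa\}$.

The half of a Valiant route that starts at $u$ has expected $y$-length at most
$$2\sum_{j<\ell}Q^jg(u)\le2\ell\bar g+F(u),\qquad\text{where }F=2\sum_{j\ge0}|Q^jg-\bar g|.$$
By (9), $\|F\|_q=O(\|y\|_q)$. A path of at most $\kappa$ edges from $u$ has $y$-length at most
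$$H(u)=\sum_{x:\,\mathrm{dist}(u,x)\le\kappa}g(x),$$
and $\|H\|_q=O(\sqrt{\log n}\,\|y\|_q)$. Put
$$y'(e)=\frac{4\ell\bar g}\kappa+\sum_{x\in e}\big(F(x)+H(x)\big).$$
Every $u$–$v$ path collects $F+H$ at both endpoints. If $\mathrm{dist}(u,v)>\kappa$, it also collects at least $4\ell\bar g$ from the first term. Hence the algorithm is $O(\log n/\log\log n)$-dominated, and Lemma 10 applies. □

*Proof of Theorem 5(b).* Let $\gamma=\Omega(\log n)$ be the girth, and put $r=\lceil2q\log\log n\rceil$. Then $4r<\gamma$ for large $n$. A uniform pair at distance $2r$ has a unique shortest path, which is a uniform non-backtracking walk of length $2r$. This path uses each edge with probability $2r/|E|$. Every other simple path between the pair has at least $\gamma-2r$ edges. There are two cases.

1. *The algorithm chooses the shortest path with overall probability at most $1/2$.* Its expected path length is then at least $(\gamma-2r)/2$. As in Lemma 11, its ratio is at least $\big((\gamma-2r)/(4r)\big)^\alpha$, which is of the claimed order.

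2. *That probability exceeds $1/2$.* Then it still exceeds $1/2$ after conditioning on the midpoint of the shortest path being some fixed node $x$. Let $\mu$ be the conditional law of the pair. Some edge at $x$ has $\bar l(e)\ge1/(2\vartheta)$.

   Under $\mu$, each endpoint has the uniform law $\pi$ on a sphere of at least $2^r$ nodes. So $\|\pi\|_\alpha\le2^{-r/q}\le\log^{-2}n$. Use the Valiant route as the reference route. Then $f(e)\le4\sum_{x'\in e}\sum_{j<\ell}Q^j\pi(x')$, and hence $\|f\|_\alpha=O(\ell\|\pi\|_\alpha)=O(1/\log n)$. Lemma 9 gives the ratio $\Omega(\log^\alpha n)$. □

The Ramanujan graphs of [11] satisfy the hypotheses of part (b). So part (a) is tight for the class of expanders.

### 6.3. Expanders with a Constant Ratio

In the networks of Theorem 5(c), left and right multiplications commute. A route can therefore stay randomized on one side while it makes progress on the other.

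*Proof of Theorem 5(c).* The network has maximum degree $\vartheta\le2|\mathcal S|$ and contains the Cayley graph, so it is an expander.

A *lazy letter* is the identity with probability $1/2$, and a uniform element of $\mathcal S$ otherwise. Let $Q_L$ and $Q_R$ be the walks that multiply by a lazy letter on the left and on the right. They commute. Inversion is an isomorphism between the left and right Cayley graphs, so both walks satisfy (9) with the same constant $\eta<1$. Fix an integer $K$ with $(\vartheta+1)\eta^K\le1/2$.

Let $\mathrm{dist}(u,v)=k$. Then $v=w_Luw_R$ for words $w_L,w_R$ in $\mathcal S$ of total length $k$. Draw independent words $z_L,z_R$, each consisting of $Kk$ lazy letters. Route in six legs, adding or removing one letter at each step:
$$u\to uz_R\to w_Luz_R\to z_Lw_Luz_R\to z_Lw_Lu\to z_Lw_Luw_R=z_Lv\to v .$$
The walk has $(4K+1)k$ steps, so the stretch is at most $4K+1$.

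The first leg is a $Q_R$-walk from $u$, and the last is a reversed $Q_L$-walk from $v$. In the four middle legs, at least one of $z_L$ and $z_R$ is present in full. Each position in these legs therefore has law $Q'(x,\cdot)$, for some node $x$ with $\mathrm{dist}(u,x)\le k$ and some $Q'$ in
$$\mathcal Q_k=\{Q_L^jQ_R^{Kk},\ Q_R^jQ_L^{Kk}:0\le j\le Kk\}.$$
By (9), $\|Q'g-\bar g\|_q\le2\eta^{Kk}\|g\|_q$ for every $Q'\in\mathcal Q_k$. Define
$$F=\sum_{j\ge0}\big(|Q_L^jg-\bar g|+|Q_R^jg-\bar g|\big),$$
$$H(u)=\sum_{k\ge1}(4K+1)k\sum_{Q'\in\mathcal Q_k}\ \sum_{x:\,\mathrm{dist}(u,x)\le k}|Q'g(x)-\bar g| .$$
The expected $y$-length of the route is at most $(4K+1)k\bar g+F(u)+F(v)+H(u)$. We have $\|F\|_q=O(\|g\|_q)$ by (9), and by the choice of $K$,
$$\|H\|_q\le\sum_{k\ge1}(4K+1)k\cdot2(Kk+1)\cdot(\vartheta+1)^k\cdot2\eta^{Kk}\,\|g\|_q=O(\|g\|_q).$$
So the lengths
$$y'(e)=(4K+1)\bar g+\sum_{x\in e}\big(F(x)+H(x)\big)$$
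show that the algorithm is $O(1)$-dominated. Lemma 10 completes the proof. □

## 7. Conclusion

For every fixed $\alpha>1$, the hypercube and expander bounds of [15] can both be lowered to $O\big((\log|V|/\log\log|V|)^\alpha\big)$, with no dependence on the demands. Neither bound can be lowered further for its class. On BCube with $d$ levels the optimal ratio is $\Theta\big((d/\log d)^\alpha\big)$, while the best path-additive algorithms have ratio $\Theta(d^\alpha)$.

We have not determined the optimal ratio on DCell, the other topology named in [15]. Theorem 5 also shows that degree and expansion alone do not determine the optimal ratio of a network. It would be interesting to characterize the expanders on which that ratio is bounded.
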